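\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\eop}{\hspace*{\fill}\ensuremath{\Box}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\begin{center}
{\Large\bf Minimax estimation of the density of regression errors\\[2pt]
in growing dimension using matched pairs}

\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the estimation of the error density $f$ in the model $Y=m(X)+\varepsilon$ when the dimension $d$ of $X$ grows with the sample size $n$. The covariate has an arbitrary unknown law on the Euclidean unit ball, and $m$ is $\beta$-H\"older in operator norm. The error is independent of $X$, centered, of bounded variance, and has an $s$-H\"older density. For all $\beta,s>0$ we prove that, once $d$ exceeds a suitable multiple of $\ln n/\ln\ln n$, the minimax risk in supremum norm is of order $n^{-2\beta\min(s,2)/d}$. For $s\geq2$ this is the square of a lower bound that holds for all nonnegative kernel estimators based on leave-one-out residuals. For $\beta,s\leq2$ and $\sqrt{\ln n}\leq d\leq\kappa\ln n/\ln\ln n$ with $\kappa<\min(\beta,1)$, the order is instead $(n^{-\beta/d}/d)^s$. The proofs rest on a concentration inequality for pairs of covariates that holds under every design, and on a version of Kotlarski's lemma for inexact replicates.
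\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\R^d\times\R$ such that
\begin{equation}\label{model}
Y=m(X)+\varepsilon ,
\end{equation}
where $m$ is an unknown smooth function and the centered error $\varepsilon$ is independent of $X$. The density $f$ of $\varepsilon$ determines the shape of prediction regions, and it is the object of many diagnostic procedures. It is a function of one variable, but it is seen through an unknown function of $d$ variables. We ask how much of the curse of dimensionality it inherits from $m$. Our main answer is that, in high dimension, $f$ can be recovered at a resolution which is the square of the accuracy available for $m$.

The usual approach estimates $m$ first and then works with the residuals. Akritas and Van Keilegom (2001) and Neumeyer and Van Keilegom (2010) treat the error distribution function in this way. Cheng (2005) studies the limit distribution of a residual-based density estimator. Efromovich (2005) shows that, with a scalar covariate, residuals can match the true errors in mean integrated squared error. Samb (2011), which is our starting point, raises the question of the role of $d$. For twice differentiable $m$ and $f$, he analyzes a kernel estimator built on leave-one-out residuals and reports the rates $n^{-2/5}$ for $d\leq2$ and $n^{-6/(2d+11)}$ for $d\geq3$. All these results keep $d$ fixed.

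More is known about the error variance, which can be estimated from pairs of observations with close covariates. See M\"uller, Schick and Wefelmeyer (2003) and Shen, Gao, Witten and Han (2020). For H\"older smoothness $\beta\leq1$ and $d>4\beta$, such pairs give the rate $n^{-4\beta/(d+4\beta)}$. Robins asked whether this rate persists for $\beta>1$ without smoothness of the design. For fixed $d$, Aronow and Lopatto (2026) give a negative answer, and Dobriban, Mukherjee, Robins and Wang (2026) improve on close pairs by a two-scale method. In linear models with isotropic covariates, Dicker (2014) and Kong and Valiant (2018) estimate the variance from samples too small to estimate the regression.

For the whole error law, the classical tool is the lemma of Kotlarski (1967), which identifies the components of two exact replicates $(U+\varepsilon_1,U+\varepsilon_2)$. Li and Vuong (1998) derive rates when the characteristic functions do not vanish, Neumann (2007) proposes a minimum distance estimator, and Evdokimov and White (2012) allow zeros. In (\ref{model}) there need not be any exact replicates, and the mismatch within a pair may depend on the common level $U$. We know of no earlier minimax result for $f$ over H\"older classes of growing dimension.

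We obtain three results, for arbitrary designs on the unit ball, $\beta$-H\"older $m$ and $s$-H\"older $f$. First, for all $\beta$ and $s$, the minimax rate is $n^{-2\beta\min(s,2)/d}$ when $d$ exceeds a suitable multiple of $\ln n/\ln\ln n$. For $\beta=s=2$, a small accuracy $\alpha$ and large $d$, this means that $(C/\alpha)^{d/8}$ observations suffice and $(c/\alpha)^{d/8}$ are necessary. Nonnegative kernel estimators based on leave-one-out residuals need at least $(c/\alpha)^{d/4}$. Second, for $s\leq2$ this rate fails below a smaller multiple of $\ln n/\ln\ln n$, and for $\beta\leq2$ we find the rate that replaces it, down to $d=\sqrt{\ln n}$. Third, under a fourth moment bound, the variance rate in Robins's question is attained in high dimension for every $\beta$ and every design.

Section 2 describes the estimators, Section 3 lists the assumptions, and Section 4 states the results. Section 5 discusses what remains open. The theorems are proved in Section 6, and the lemmas on which they rely are proved in an appendix.

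\section{Construction of the estimators and notations}

Let $\B$ be the closed Euclidean unit ball of $\R^d$, and set
\[
\delta=n^{-1/d},\qquad d_n=\frac{\ln n}{\ln\ln n},\qquad
\ell=\lceil\beta\rceil-1,\qquad \bar\beta=\min(\beta,1),\qquad \bar s=\min(s,2).
\]
For a multilinear form $T$, $\|T\|$ is the supremum of $|T(v_1,\ldots,v_j)|$ over unit vectors. The standard normal density is $\varphi$, and $\psi_f$ is the characteristic function of $f$. The constants $c,C>0$ may change from line to line. They depend only on $\beta$, $s$, and the numbers $L$ and $\kappa$ introduced below, and never on $n$ or $d$. The same applies to the symbols $O(\cdot)$ and $\asymp$.

The estimator uses a pilot function $\widehat m$ and a symmetric positive semidefinite weight $w:\B^2\to[0,1]$. Both may depend on the first $n'=\lfloor n/2\rfloor$ observations. With $\widehat\varepsilon_i=Y_i-\widehat m(X_i)$, define
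\begin{equation}\label{Ghat}
\widehat\Gamma(u,v)=
\frac{\sum_{i\neq j}w(X_i,X_j)\exp(\ii u\widehat\varepsilon_i+\ii v\widehat\varepsilon_j)}
{\sum_{i\neq j}w(X_i,X_j)} ,
\end{equation}
where the sums run over $i,j>n'$ and $0/0=0$.

Let $\cU(A,h)$ be the set of laws $\mu$ of exchangeable pairs $(U_1,U_2)$ such that $|U_1|,|U_2|\leq A$ and $|U_1-U_2|\leq h$. Write $\Psi_\mu$ for the characteristic function of $\mu$. Then
\[
\Gamma_{\mu,f}(u,v)=\Psi_\mu(u,v)\,\psi_f(u)\,\psi_f(v)
\]
is the characteristic function of the inexact replicates $(U_1+\varepsilon_1,U_2+\varepsilon_2)$. The tuning parameters are three reals $A,h,b$ and an integer $J$ with
\begin{equation}\label{tuning}
0<A\leq L,\qquad 0<h\leq b\leq1,\qquad J\geq\max(A/b,\,s+2).
\end{equation}
Put $\eta=b^{13J}$ and $\mathcal G=\eta\mathbb Z^2\cap[-1/b,1/b]^2$, and let $\cF$ be the class of densities of Section 3. Fix a finite subset of $\cU(A,h)\times\cF$ whose functions $\Gamma_{\mu,g}$ form an $\eta$-net of all such functions for the maximum norm on $\mathcal G$. Our estimator $\widehat f_n$ is defined by minimizing over this subset:
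\begin{equation}\label{fhat}
(\widehat\mu,\widehat f_n)\in\arg\min_{(\mu,g)}\ \max_{\mathcal G}\,
\bigl|\widehat\Gamma-\Gamma_{\mu,g}\bigr| .
\end{equation}

Our main choice needs no estimate of $m$. Let $\rho=3e^3\delta^2$ and suppose that $\rho\leq1$. Partition $\B$ into at most $(3/\rho)^d$ Borel cells, each within distance $\rho$ of a center in $\B$, and take
\begin{equation}\label{weight}
\widehat m=0,\qquad
w(x,x')=\mathbf 1(x,x'\text{ lie in the same cell})\,
\exp\Bigl(-\frac{d\,|x-x'|^2}{2\rho^2}\Bigr).
\end{equation}
A second choice, with a piecewise affine pilot, is given in Lemma \ref{Pilot}. The variance $\sigma^2$ of $\varepsilon$ is estimated by the covariate-matched statistic
\begin{equation}\label{sigmahat}
\widehat\sigma^2_n=\min\left\{L,\
\frac{\sum_{i\neq j}w(X_i,X_j)(Y_i-Y_j)^2}{2\sum_{i\neq j}w(X_i,X_j)}\right\},
\end{equation}
with $w$ as in (\ref{weight}). We set $\widehat\sigma^2_n=0$ if $\rho>1$.

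\section{Assumptions}

Fix $\beta>0$, $s>0$ and $L>0$.

\medskip\noindent
$\bf(A_1)$ {\it The covariate $X$ has an arbitrary unknown distribution $G$ on $\B$.}

\medskip\noindent
$\bf(A_2)$ {\it The function $m$ is $\ell$ times differentiable. For $x,x'\in\B$ and $0\leq j\leq\ell$, it satisfies $\|m^{(j)}(x)\|\leq L$ and $\|m^{(\ell)}(x)-m^{(\ell)}(x')\|\leq L|x-x'|^{\beta-\ell}$.}

\medskip\noindent
$\bf(A_3)$ {\it The error $\varepsilon$ is independent of $X$.}

\medskip\noindent
$\bf(A_4)$ {\it The error density $f$ belongs to the class $\cF$ of densities with mean zero and variance at most $L$ which satisfy the bounds of ${\rm(A_2)}$ on $\R$, with $s$ in place of $\beta$.}

\medskip\noindent
We take $L$ so large that $\varphi$ satisfies ${\rm(A_4)}$ with $L/2$ in place of $L$. In particular $L\geq2$.

Assumption ${\rm(A_2)}$ bounds the directional derivatives of $m$, so its meaning does not change with $d$. No design density is required in ${\rm(A_1)}$. Assumption ${\rm(A_4)}$ allows asymmetric errors with only two moments, and $\psi_f$ may vanish on whole intervals.

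\section{Main results}

The minimax risk is
\[
\cR(n,d)=\inf_{\widehat f}\ \sup_{G,m,f}\ \E\,\|\widehat f-f\|_\infty ,
\]
where the infimum is over all estimators and the supremum is over ${\rm(A_1)}$--${\rm(A_4)}$. Our lower bounds are proved for the smaller loss $|\widehat f(0)-f(0)|$ and for a design known to the statistician. The orders below therefore also hold for this pointwise loss.

\subsection{The minimax rate in high dimension}

Let $\kappa_0=\beta$ if $\beta\leq1$, and $\kappa_0=4\beta(\ell+2)$ if $\beta>1$.

\begin{thm}\label{High}
Let $\beta,s>0$ and $\kappa>\kappa_0$. Under ${\rm(A_1)}$--${\rm(A_4)}$, for $n$ large enough and all $d\geq\kappa d_n$,
\[
\cR(n,d)\asymp n^{-2\beta\bar s/d}.
\]
The lower bound holds for all $n,d\geq1$. Consequently, for $0<\alpha\leq c$ and $d\geq\alpha^{-C}$, the smallest sample size $n^*$ with $\cR(n^*,d)\leq\alpha$ satisfies
\[
(c/\alpha)^{d/(2\beta\bar s)}\leq n^*\leq(C/\alpha)^{d/(2\beta\bar s)} .
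\]
\end{thm}

When $\delta$ is small, the rate is attained by (\ref{fhat}). The next result shows that kernel smoothing of leave-one-out residuals falls short of it, however well $m$ is estimated.

\begin{thm}\label{Twostep}
Let $K_1$ be a probability density and $b_1>0$ a deterministic bandwidth. Let $\widehat m_{in}$ be any function of the covariates and of the $Y_j$, $j\neq i$. For all $n,d\geq1$ there are $G$ and $m$ satisfying ${\rm(A_1)}$--${\rm(A_2)}$ such that, with standard normal errors,
\[
\E\left|\frac1{nb_1}\sum_{i=1}^nK_1\Bigl(\frac{Y_i-\widehat m_{in}}{b_1}\Bigr)-\varphi(0)\right|
\geq c\,n^{-2\beta/d}.
\]
\end{thm}

For $s\geq2$, the minimax risk $n^{-4\beta/d}$ is the square of this bound. The gain comes from the birthday effect. A typical covariate may be at distance of order $\delta$ from all the others, but exponentially many pairs lie within distance $C\delta^2$. Two difficulties must be overcome to use these pairs.

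The first is that a pair at distance $\rho$ only guarantees $|m(X)-m(X')|\leq C\rho^{\bar\beta}$, whereas we need $C\rho^\beta$. The Gaussian factor in (\ref{weight}) deals with this. Under every design, it shrinks the variation of the local Taylor polynomial by a factor $d^{-1/2}$, although this polynomial is never estimated (Lemma \ref{Conc}).

The second is that the pairs are not exact replicates. For a law in $\cU(A,h)$, Kotlarski's formula can make an error of order $Ah^2$ in the third cumulant, which corresponds to the resolution $(Ah^2)^{1/3}$. Lemma \ref{Stab} reaches the resolution $h$ by applying Kotlarski's argument to exponentially tilted pairs.

\subsection{The critical dimension}

\begin{thm}\label{Low}
Assume ${\rm(A_1)}$--${\rm(A_4)}$.
\begin{enumerate}
\item For all $\beta,s>0$ and all $n,d\geq1$, we have $\cR(n,d)\geq c\,(n^{-\beta/d}/d)^s$.
\item Let $\beta\leq2$, $s\leq2$ and $0<\kappa<\bar\beta$. For $n$ large enough and $\sqrt{\ln n}\leq d\leq\kappa d_n$,
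\[
\cR(n,d)\asymp\Bigl(\frac{n^{-\beta/d}}{d}\Bigr)^s .
\]
\end{enumerate}
\end{thm}

If $d\leq\kappa d_n$ with $\kappa<\beta$, then $n^{\beta/d}/d\to\infty$. Hence, for $s\leq2$ and every $\beta$, the rate of Theorem \ref{High} is unattainable in this range, and the order $d_n$ in that theorem cannot be lowered. For $\beta\leq1$ and $s\leq2$, the two theorems place the transition at $d\sim\beta\ln n/\ln\ln n$ and give the exact rate on each side of it.

\subsection{The error variance}

\begin{thm}\label{Variance}
Assume ${\rm(A_1)}$--${\rm(A_4)}$ and $\E\varepsilon^4\leq L^2$. Let $\beta>0$ and $\kappa>4\max(\beta-1,0)$. For $n$ large enough and all $d\geq\kappa d_n$,
\[
\sup_{G,m,f}\E|\widehat\sigma_n^2-\sigma^2|\asymp
\inf_{\widehat\sigma^2}\sup_{G,m,f}\E|\widehat\sigma^2-\sigma^2|\asymp n^{-4\beta/d}.
\]
\end{thm}

In this range $n^{-4\beta/d}\asymp n^{-4\beta/(d+4\beta)}$, which is the rate in Robins's question. There is no conflict with Aronow and Lopatto (2026), who keep $d$ fixed.

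\section{Conclusion}

Over arbitrary designs and in high dimension, the error density can be estimated at the resolution $n^{-2\beta/d}$, while the regression function cannot be predicted more accurately than $n^{-\beta/d}$. For $s\leq2$, this squaring sets in at dimensions of order $\ln n/\ln\ln n$, so an analysis with fixed $d$ does not reveal it.

Several questions remain. We do not know the exact rate inside the transition window, nor the constant at which the transition occurs when $\beta>1$. Below the transition, our bounds match only for $\beta,s\leq2$ and $d\geq\sqrt{\ln n}$. The lower bounds concern the least favorable design, and particular designs may be much easier. Finally, the estimator (\ref{fhat}) requires $\beta$, $s$ and $L$, and we make no claim about its computational cost or its behavior in small samples.

\section{Proofs section}

\subsection*{Intermediate Lemmas}

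\begin{lem}\label{Conc}
Let $G$ be a probability measure on $\B$, and let $(X,X')$ have law proportional to $e^{-d|x-x'|^2/2}G(\dd x)G(\dd x')$. Let $Q$ be a real polynomial of degree at most $\ell$, where $\ell\geq1$, such that $\|Q^{(j)}(x)\|\leq1$ for $x\in\B$ and $1\leq j\leq\ell$. Then, for $p\in\{2,6,10,\ldots\}$,
\[
\bigl(\E|Q(X)-Q(X')|^p\bigr)^{1/p}\leq\frac{6p\,(p\ell)^{\ell/2}}{\sqrt d}.
\]
\end{lem}

For linear $Q$, this is related to the bounds of Banaszczyk (1993) for Gaussian measures on lattices, which also come from positive definiteness.

\begin{lem}\label{Stab}
Assume (\ref{tuning}). Let $\mu_0,\mu_1\in\cU(A,h)$ and $f_0,f_1\in\cF$. If $|\Gamma_{\mu_0,f_0}-\Gamma_{\mu_1,f_1}|\leq b^{12J}$ on $[-1/b,1/b]^2$, then
\[
\|f_0-f_1\|_\infty\leq C(h^2+b^s).
\]
\end{lem}

\begin{lem}\label{Risk}
Assume ${\rm(A_3)}$, ${\rm(A_4)}$ and (\ref{tuning}), and let $\widehat m$ and $w$ be deterministic. Put $Z=\E w(X_1,X_2)$, and let $(X,X')$ have law $Z^{-1}w\cdot(G\otimes G)$. Suppose that $n^2Z\geq b^{-200J}$. Suppose also that the law of $((m-\widehat m)(X),(m-\widehat m)(X'))$ is within total variation distance $b^{13J}$ of a member of $\cU(A,h)$. Then
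\[
\E\|\widehat f_n-f\|_\infty\leq C(h^2+b^s).
\]
\end{lem}

\begin{lem}\label{Pilot}
Assume ${\rm(A_1)}$--${\rm(A_4)}$, $\beta\leq2$, $d\geq\sqrt{\ln n}$ and $\delta\leq c$. Let $0<\tau\leq1$, and let $A=C_0\delta^\beta$ for a large enough constant $C_0\geq1$. From the first $n'$ observations one can construct a function $\widehat m$ and at most $n(3/\tau)^{d+1}$ disjoint sets such that, with probability at least $1-3\delta^6$:
\begin{enumerate}
\item their union $\mathcal X_0$ satisfies $G(\mathcal X_0)\geq1/2$, and $|m-\widehat m|\leq A$ on $\mathcal X_0$;
\item the oscillation of $m-\widehat m$ on each set is at most $A\tau^{\bar\beta}$.
\end{enumerate}
\end{lem}

\begin{lem}\label{Hyp}
The following hold for every small enough constant $c_0>0$.
\begin{enumerate}
\item For all $N,d\geq1$ there are distinct points $x_1,\ldots,x_N\in\B$ such that, whenever $\max_j|\theta_j|\leq c_0N^{-\beta/d}$, some $m$ satisfying ${\rm(A_2)}$ has $m(x_j)=\theta_j$ for all $j$.
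\item For $\omega\geq\pi$ and $\gamma=c_0\omega^{-s}$, the densities
\[
f_\pm(y)=\frac{\varphi(y)(1\pm\gamma\cos\omega y)}{1\pm\gamma e^{-\omega^2/2}}
\]
satisfy ${\rm(A_4)}$ with $3L/4$ in place of $L$, and $f_+(0)-f_-(0)\geq c\gamma$.
\item Let $0<a\leq1$, let $M\geq1$ be an integer, and take $\omega=\pi M/a$. Let $\theta=aS/M$, where $S$ is binomial with parameters $M$ and $1/2$. For $k\geq1$, the two densities $\E\prod_{i=1}^kf_\pm(y_i-\theta)$ on $\R^k$ are within total variation distance $4^ka^M$.
\end{enumerate}
\end{lem}

The proofs of these lemmas are in Appendix A. We write $G_N$ for the uniform law on the points of Lemma \ref{Hyp}. We also use the two-point bound in the following form. Suppose that a real parameter equals $t_0$ under one prior and $t_1$ under another, and that the two laws of the data are within total variation distance $1/2$. Then every estimator has maximal absolute risk at least $|t_0-t_1|/4$.

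\subsection*{Proof of Theorem \ref{High}}

{\it Lower bound.} As in lower bounds for the variance (Shen et al., 2020), we hide part of the noise in $m$. Take the design $G_N$ with $N=4n^2$, and let $a=c_0N^{-\beta/d}\geq c\delta^{2\beta}$. Let $f_0=f_+$ with $\omega=\pi/a$, and let
\[
f_1=\tfrac12\{f_0(\cdot-a)+f_0(\cdot+a)\}.
\]
Both densities belong to $\cF$. Under the first prior, $f=f_0$ and the $m(x_j)$ are independent and uniform on $\{-a,a\}$. Under the second, $f=f_1$ and $m=0$. When the covariates are distinct, the responses have the same conditional law under both priors. Hence the total variation distance is at most $n^2/(2N)=1/8$. Moreover,
\[
f_0(0)-f_1(0)=\frac{\varphi(0)(1+\gamma)-\varphi(a)(1-\gamma)}{1+\gamma e^{-\omega^2/2}}
\geq c(a^2+a^s).
\]
The two-point bound gives $\cR(n,d)\geq c\delta^{2\beta\bar s}$ for all $n$ and $d$.

\medskip\noindent
{\it Upper bound for $\beta>1$.} The members of $\cF$ are bounded by $L$, so in all upper bounds we may assume that $\delta$ is below a small constant. The condition $d\geq\kappa d_n$ gives
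\begin{equation}\label{regime}
1/\delta\leq(\ln n)^{1/\kappa}\leq d^{1/\kappa+o(1)}
\end{equation}
as $n\to\infty$, uniformly in $d$. Use the weight (\ref{weight}). It is at least $e^{-2d}$ within a cell, so the Cauchy--Schwarz inequality yields
\begin{equation}\label{Zbound}
n^2Z\geq n^2e^{-2d}(\rho/3)^d=e^d .
\end{equation}
Let $(X,X')$ be as in Lemma \ref{Risk}. Let $Q$ be the Taylor polynomial of $m$ of degree $\ell$ at the center $x_0$ of their common cell. Then $|m-Q|\leq L\rho^\beta$ on the cell. The derivatives of positive order of $u\mapsto Q(x_0+\rho u)$ have norm at most $eL\rho$ on $\B$. Applying Lemma \ref{Conc} conditionally on the cell, we obtain, with $D=Q(X)-Q(X')$ and $p\in\{2,6,\ldots\}$,
\begin{equation}\label{pairs}
|m(X)-m(X')|\leq2L\rho^\beta+|D|,\qquad
(\E|D|^p)^{1/p}\leq C\rho\,p^{1+\ell/2}d^{-1/2}.
\end{equation}
For $n$ large we can choose $p\geq cd^{1/(2\ell+4)}$ such that the last bound is at most $e^{-1}d^{-1/4}$. By Markov's inequality, $|D|\leq d^{-1/4}$ except with probability $e^{-p}$.

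Since $2\beta/\kappa<1/(2\ell+4)<1/4$, (\ref{regime}) gives $d^{-1/4}\leq\rho^\beta$. Take
\[
A=L,\qquad h=b=(2L+1)\rho^\beta,\qquad J=\lceil L/b+s+2\rceil .
\]
Replacing $(m(X),m(X'))$ by $(0,0)$ when $|D|>d^{-1/4}$ produces a law in $\cU(A,h)$, at total variation distance at most $e^{-p}$. By (\ref{regime}),
\[
J\ln(1/b)\leq d^{2\beta/\kappa+o(1)}=o\bigl(d^{1/(2\ell+4)}\bigr).
\]
Thus $e^{-p}\leq b^{13J}$ and $e^d\geq b^{-200J}$ for $n$ large. Lemma \ref{Risk} bounds the risk by $C(h^2+h^s)\leq C\delta^{2\beta\bar s}$.

\medskip\noindent
{\it Upper bound for $\beta\leq1$.} We first record a consequence of Lemma \ref{Pilot}, valid for all $\beta\leq2$ and $d\geq\sqrt{\ln n}$. Let $\delta\leq\tau\leq1$, $A=C_0\delta^\beta$ and $h=A\tau^{\bar\beta}$. Let $w(x,x')$ be the indicator that $x$ and $x'$ belong to the same set of that lemma. On the event described there, the Cauchy--Schwarz inequality gives $n^2Z\geq n(\tau/3)^{d+1}/4$, and the law in Lemma \ref{Risk} belongs to $\cU(A,h)$. The complementary event has probability at most $3\delta^6\leq3h^2$. Conditioning on the first $n'$ observations, we conclude that under (\ref{tuning}),
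\begin{equation}\label{withpilot}
n(\tau/3)^{d+1}\geq4b^{-200J}\quad\Longrightarrow\quad
\E\|\widehat f_n-f\|_\infty\leq C(h^2+b^s).
\end{equation}
Now let $\beta\leq1$, $\tau=3e^2\delta$, $b=h\asymp\delta^{2\beta}$ and $J=\lceil\tau^{-\beta}+s+2\rceil$. Since $\delta\geq e^{-d}$, we have $n(\tau/3)^{d+1}=e^{2d+2}\delta\geq4e^d$. By (\ref{regime}) and $\kappa>\beta$, we have $J\ln(1/b)\leq d^{\beta/\kappa+o(1)}=o(d)$. So (\ref{withpilot}) applies and gives the bound $C\delta^{2\beta\bar s}$.

\medskip\noindent
{\it Sample size.} The lower bound on $n^*$ follows from the lower bound on $\cR(n,d)$, which holds for all $n$. For the upper bound, fix $\kappa=\kappa_0+1$ and let $n=\lceil(C_1/\alpha)^{d/(2\beta\bar s)}\rceil$ with $C_1$ large. For small $\alpha$ we have $d\leq\ln n\leq Cd\ln(1/\alpha)$, so that $d_n\leq Cd\ln(1/\alpha)/\ln d$. This is at most $d/\kappa$ when $d$ exceeds a large enough power of $1/\alpha$. The upper bound just proved then gives $\cR(n,d)\leq\alpha$. \eop

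\subsection*{Proof of Theorem \ref{Twostep}}

Take the design $G_{2n}$. Let the $m(x_j)$ be independent and uniform on $\{-a,a\}$, with $a=c_0(2n)^{-\beta/d}$. Put $\Delta_i=m(X_i)-\widehat m_{in}$, and let $V$ be an independent variable with density $K_1$. Since $\varepsilon_i$ is independent of $\Delta_i$, the mean of the estimator under this prior is $n^{-1}\sum_i\E\varphi(b_1V-\Delta_i)$.

With probability at least $1/2$, no other covariate equals $X_i$. Given such covariates, the sign of $m(X_i)$ is independent of $(\widehat m_{in},V)$, so $|b_1V-\Delta_i|\geq a$ with conditional probability at least $1/2$. The mean is therefore at most
\[
\varphi(0)-\tfrac14\{\varphi(0)-\varphi(a)\}\leq\varphi(0)-ca^2 .
\]
Some choice of signs gives a bias at least this large. \eop

\subsection*{Proof of Theorem \ref{Low}}

For the first claim, take the design $G_n$, $a=c_0\delta^\beta$ and $M=\lceil d/\beta\rceil$, so that $a^M\leq c_0/n$. Let the $m(x_j)$ be independent copies of the variable $\theta$ of Lemma \ref{Hyp}. Under the two priors, $f$ equals $f_+$ and $f_-$ respectively, with $\omega=\pi M/a$.

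Let $n_j$ be the number of covariates equal to $x_j$. Given the covariates, the blocks of responses attached to different points are independent. Hence the total variation distance between the laws of the data is at most
\[
\sum_{j=1}^n\E\,4^{n_j}a^M=n(1+3/n)^na^M\leq e^3c_0\leq\tfrac12 .
\]
Since $f_+(0)-f_-(0)\geq c(a/M)^s\geq c(\delta^\beta/d)^s$, the two-point bound proves the claim.

For the second claim, note that $d\ln d\leq\kappa\ln n$. Take $\tau=d^{-1/\bar\beta}$. Then $\tau\geq\delta$, $d\leq1/\delta$, $h=A/d$, and
\[
n(\tau/3)^{d+1}\geq n^{1-\kappa/\bar\beta-o(1)} .
\]
Let $c_1=(1-\kappa/\bar\beta)/2400$, $J=\lceil c_1d\rceil$ and $b=A/J$. For $n$ large, (\ref{tuning}) holds and $J\leq2c_1d$. Also $1/b\leq d\delta^{-\beta}\leq\delta^{-3}$, whence
\[
b^{-200J}\leq n^{1200c_1}=n^{(1-\kappa/\bar\beta)/2}.
\]
So (\ref{withpilot}) applies. As $s\leq2$, it bounds the risk by $C(\delta^\beta/d)^s$. \eop

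\subsection*{Proof of Theorem \ref{Variance}}

For the lower bound, use the two priors in the proof of Theorem \ref{High}, with $f_0=\varphi$. The fourth moments are at most $4\leq L^2$, and the variances differ by $a^2\geq c\delta^{4\beta}$.

For the upper bound, divide both sums in (\ref{sigmahat}) by $Z$ times the number of their terms. The resulting statistics have means $2\sigma^2+\E\{m(X)-m(X')\}^2$ and $1$, with $(X,X')$ as in Lemma \ref{Risk}. Since $\E(Y^4|X)\leq C$, the computation (\ref{Uvar}) in the appendix and (\ref{Zbound}) bound their variances by $Ce^{-d/2}$. In particular, the second statistic is below $1/2$ with probability at most $Ce^{-d/2}$. Using (\ref{pairs}) with $p=2$, we get
\[
\E|\widehat\sigma_n^2-\sigma^2|\leq C\bigl(\delta^{4\beta}+\delta^4/d+e^{-d/4}\bigr),
\]
where the middle term is absent for $\beta\leq1$. By (\ref{regime}) and $\kappa>4\max(\beta-1,0)$, the first term dominates. \eop

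\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A: Proof of the intermediate results}

\subsection*{Proof of Lemma \ref{Conc}}

We use the Hilbert space of Bargmann (1961). Equip the entire functions of exponential type on $\mathbb C^d$ with the $L^2$ inner product of the probability density proportional to $e^{-d|z|^2}$. Two standard properties are needed. Multiplication by $z_i$ is adjoint to $d^{-1}\partial/\partial z_i$. For real $x$, the function $e_x(z)=e^{d\,z\cdot x}$ satisfies $\langle u,e_x\rangle=u(x)$.

The operator $B=Q(z)-Q(d^{-1}\partial_z)$ preserves these functions and is skew-symmetric. Let $\nu(\dd x)=e^{-d|x|^2/2}G(\dd x)$ and $F=\int e_y\,\nu(\dd y)$. Since $p/2$ is odd,
\begin{equation}\label{skew}
\iint(B^pe_y)(x)\,\nu(\dd x)\nu(\dd y)=\langle B^pF,F\rangle
=-\langle B^{p/2}F,B^{p/2}F\rangle\leq0 .
\end{equation}
Fix $x,y\in\B$ and put $D=Q(x)-Q(y)$. For every polynomial $u$,
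\[
B(e_yu)=e_y\,\{Q(z)-Q(y+d^{-1}\partial_z)\}u .
\]
Substituting $z=x+\zeta/\sqrt d$ and using Taylor's formula, we find
\begin{equation}\label{conj}
(B^pe_y)(x)=e_y(x)\,[(D+W)^p1](0),
\end{equation}
where $W$ acts on polynomials in $\zeta$ by
\[
W=\sum_{j=1}^\ell\frac{d^{-j/2}}{j!}
\bigl\{Q^{(j)}(x)(\zeta,\ldots,\zeta)-Q^{(j)}(y)(\partial_\zeta,\ldots,\partial_\zeta)\bigr\}.
\]

To bound $W$, give the polynomials the inner product for which the monomials $\zeta_1^{k_1}\cdots\zeta_d^{k_d}$ are orthogonal with squared norms $k_1!\cdots k_d!$. Let $\|\cdot\|_{\rm HS}$ be the Euclidean norm of the array of entries of a tensor. If $S$ is a symmetric tensor of order $k$, then $S(\zeta,\ldots,\zeta)$ has norm $\sqrt{k!}\,\|S\|_{\rm HS}$. Symmetrization does not increase $\|\cdot\|_{\rm HS}$. Hence, for a real tensor $T$ of order $j$, multiplication by $T(\zeta,\ldots,\zeta)$ maps homogeneous polynomials of degree $k$ to those of degree $k+j$ with norm at most $(k+j)^{j/2}\|T\|_{\rm HS}$. Its adjoint is $T(\partial_\zeta,\ldots,\partial_\zeta)$. Summing over the first $j-1$ indices shows that $\|T\|_{\rm HS}\leq d^{(j-1)/2}\|T\|$.

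It follows that, on polynomials of degree at most $(p-1)\ell$, the operator $W$ has norm at most
\[
2\sum_{j=1}^\ell\frac{(p\ell)^{j/2}}{j!\,\sqrt d}\leq\frac{4(p\ell)^{\ell/2}}{\sqrt d}=:\xi .
\]
Evaluation at $0$ is the inner product with $1$. So $|(W^k1)(0)|\leq\xi^k$ for $k\leq p$. As $D$ is a scalar and $p$ is even, the binomial formula gives
\[
[(D+W)^p1](0)\geq2|D|^p-(|D|+\xi)^p .
\]
The measure $e_y(x)\nu(\dd x)\nu(\dd y)$ is proportional to the law of $(X,X')$. Therefore (\ref{skew}) and (\ref{conj}) yield $2\E|D|^p\leq\E(|D|+\xi)^p$, where now $D=Q(X)-Q(X')$. By Minkowski's inequality, $(2^{1/p}-1)(\E|D|^p)^{1/p}\leq\xi$. The lemma follows because $2^{1/p}-1\geq(\ln2)/p$. \eop

\subsection*{Proof of Lemma \ref{Stab}}

We may assume that $b$ is below a small constant. For $j=0,1$, abbreviate $\Psi_{\mu_j}$, $\psi_{f_j}$ and $\Gamma_{\mu_j,f_j}$ to $\Psi_j$, $\psi_j$ and $\Gamma_j$. Write $\E_j$ for the expectation under $\mu_j$, and set
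\[
D=U_1-U_2,\qquad r=\frac1{4b},\qquad r_1=e^{-10}r,\qquad t_0=\frac1{4L}.
\]
The functions $\Psi_j$ are entire, and $|\Psi_j(z,z')|\leq e^{2Ar}\leq e^{J/2}$ for $|z|,|z'|\leq r$. For $|z|\leq r$ we have
\begin{equation}\label{near1}
|e^{\ii zD}-1|\leq e^{1/4}-1<0.3 .
\end{equation}
So $\Psi_j(z,-z)=\E_je^{\ii zD}$ does not vanish on this disc. Define a holomorphic function $R$ on it by
\[
R(0)=0,\qquad
R'(z)=\frac{\partial_1\Psi_1(z,-z)}{\Psi_1(z,-z)}-\frac{\partial_1\Psi_0(z,-z)}{\Psi_0(z,-z)} .
\]
By (\ref{near1}), $|R'|\leq4A$, and hence $|R|\leq J$. The main task is to improve this to $|R|\leq C$ on a disc of radius $c/b$.

\medskip\noindent
{\it Step 1: low frequencies.} On $[-t_0,t_0]^2$, the three factors of $\Gamma_j$ have modulus at least $1/2$. On $\R^2$ we have $|\partial_1^2\Gamma_j|\leq C$. A difference quotient with step $b^{6J}$ therefore gives $|\partial_1(\Gamma_0-\Gamma_1)|\leq Cb^{6J}$ on $[-t_0,t_0]^2$. Kotlarski's identity
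\[
\frac{\partial_1\Gamma_j(t,-t)}{\Gamma_j(t,-t)}
=\frac{\partial_1\Psi_j(t,-t)}{\Psi_j(t,-t)}+\frac{\psi_j'(t)}{\psi_j(t)}
\]
then shows that $\psi_0'/\psi_0-\psi_1'/\psi_1=R'+O(b^{6J})$ on $[-t_0,t_0]$. The errors are centered, so $R'(0)=O(b^{6J})$. Integration gives $\psi_0=e^R\psi_1+O(b^{6J})$ on $[-t_0,t_0]$. Insert this in $\Gamma_0-\Gamma_1$ and divide by $\psi_1(v)$. For real $|u|\leq r$ and $|v|\leq t_0$, we obtain
\begin{equation}\label{strip}
\bigl|\psi_0(u)\Psi_0(u,v)e^{R(v)}-\psi_1(u)\Psi_1(u,v)\bigr|\leq Cb^{6J}.
\end{equation}
Doing the same in the variable $u$ shows that
\[
H(z,z')=\Psi_0(z,z')e^{R(z)+R(z')}-\Psi_1(z,z')
\]
is $O(b^{6J})$ on $[-t_0,t_0]^2$. Also $|H|\leq e^{3J}$ for $|z|,|z'|\leq r$.

Let $\bar U=(U_1+U_2)/2$. For complex $|z|\leq1$, exchangeability gives $\Psi_j(z,-z)=\E_j\cos zD$ and
\[
\partial_1\Psi_j(z,-z)=\ii\,\E_j(\bar U\cos zD)-\tfrac12\E_j(D\sin zD)=\ii\,\E_j\bar U+O(h^2).
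\]
Thus $R'(z)=R'(0)+O(h^2)$, and
\begin{equation}\label{unitdisc}
|\Psi_j(z,-z)-1|+|R(z)|\leq C(h^2+b^{6J}),\qquad|z|\leq1 .
\end{equation}

\medskip\noindent
{\it Step 2: extrapolation.} We extrapolate by polynomials, a device used in deconvolution by Meister (2007). Let $\cI$ be Lagrange interpolation at $J$ equally spaced nodes running from $-t_0$ to $t_0$. Summing the moduli of the Lagrange basis polynomials gives
\begin{equation}\label{Lagrange}
|\cI F(z)|\leq(2er/t_0)^{J-1}\max_{[-t_0,t_0]}|F|\leq b^{-2J}\max_{[-t_0,t_0]}|F|,
\qquad|z|\leq r .
\end{equation}
Let $F$ be holomorphic on $|z|\leq r$, and let $t_0\leq t\leq r/2$. The monic polynomial vanishing at the nodes has modulus at most $(2t)^J$ on $|z|\leq t$, and at least $(r/2)^J$ on $|z|=r$. Hermite's integral formula for the remainder gives
\begin{equation}\label{Hermite}
|F(z)-\cI F(z)|\leq2(4t/r)^J\max_{|\zeta|\leq r}|F(\zeta)|,\qquad|z|\leq t .
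\end{equation}
Let $\cI_1$ and $\cI_2$ act on the two variables of $H$, and write
\[
H=\cI_1\cI_2H+(1-\cI_1)H+(1-\cI_2)H-(1-\cI_1)(1-\cI_2)H .
\]
Apply (\ref{Lagrange}) to the first term and (\ref{Hermite}) to the others. As $J\geq2$, we get
\begin{equation}\label{Hsmall}
|H(z,z')|\leq Cb^{2J}+8e^{3J}(4e^{-10})^J\leq e^{-J}/10,\qquad|z|,|z'|\leq r_1 .
\end{equation}

\medskip\noindent
{\it Step 3: tilting.} Let $\lambda$ be real and $z$ complex, with $|\lambda|,|z|\leq r_1/2$. Then
\[
\Psi_j(z+\ii\lambda,-z)=\E_j\bigl(e^{-\lambda U_1}e^{\ii zD}\bigr),
\qquad\E_je^{-\lambda U_1}\geq e^{-J}.
\]
The weight $e^{-\lambda U_1}$ is positive. So (\ref{near1}) and (\ref{Hsmall}) imply
\[
e^{R(z+\ii\lambda)+R(-z)}
=\frac{\E_1e^{-\lambda U_1}}{\E_0e^{-\lambda U_1}}\cdot\frac{1+\zeta_1(z)}{1+\zeta_0(z)},
\]
with continuous functions $\zeta_0,\zeta_1$ of modulus at most $0.4$. Hence, on the disc $|z|\leq r_1/2$, the function $R(z+\ii\lambda)+R(-z)$ differs by at most $2$ from a constant depending on $\lambda$. Subtracting the case $\lambda=0$, we see that $R(z+\ii\lambda)-R(z)$ differs by at most $4$ from such a constant. For $|z|\leq r_1/4$, Cauchy's estimates give
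\[
|R'(z+\ii\lambda)-R'(z)|\leq C/r_1,\qquad|R''(z+\ii\lambda)-R''(z)|\leq C/r_1^2 .
\]
Average the second bound over $\lambda\in[0,r_1/2]$ and then use the first one. This gives
\[
R''(z)=\frac{R'(z+\ii r_1/2)-R'(z)}{\ii r_1/2}+O(r_1^{-2})=O(r_1^{-2}).
\]
Since $R(0)=0$ and $R'(0)=O(b^{6J})$, we conclude that
\begin{equation}\label{Rbounded}
|R(z)|\leq C,\qquad|z|\leq r_1/4 .
\end{equation}

\medskip\noindent
{\it Step 4: high frequencies.} Define the entire functions
\[
\Lambda_0(z)=\cI\bigl[\Psi_0(z,\cdot)e^{R(\cdot)}\bigr](-z),\qquad
\Lambda_1(z)=\cI\bigl[\Psi_1(z,\cdot)\bigr](-z).
\]
By (\ref{strip}) and (\ref{Lagrange}),
\begin{equation}\label{multiplier}
|\psi_0(u)\Lambda_0(u)-\psi_1(u)\Lambda_1(u)|\leq Cb^{4J},\qquad u\in[-r,r].
\end{equation}
Let $|z|\leq t$ with $1\leq t\leq r_1$. By (\ref{Hermite}), $\Lambda_0(z)$ and $\Lambda_1(z)$ are within $2(4e^3t/r)^J$ of $\Psi_0(z,-z)e^{R(-z)}$ and $\Psi_1(z,-z)$ respectively. With (\ref{near1}) and (\ref{Rbounded}), this gives $|\Lambda_j|\leq C$ for $|z|\leq r_1/4$. With (\ref{unitdisc}) and $J\geq s$, it gives $|\Lambda_j-1|\leq C(h^2+b^s)$ for $|z|\leq1$. The Taylor coefficients $c_{jk}$ of $\Lambda_j-1$ therefore satisfy
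\[
|c_{jk}|\leq C\min\bigl\{h^2+b^s,\ (4/r_1)^k\bigr\},\qquad k\geq0 .
\]

Let $K$ be a Schwartz function whose Fourier transform $K^*$ equals $1$ near $0$ and vanishes outside $[-1,1]$. Put $T=r_1/8\asymp1/b$ and $g_j=TK(T\cdot)*f_j$. By ${\rm(A_4)}$,
\[
\|g_j-f_j\|_\infty\leq CT^{-s},\qquad\|g_j^{(k)}\|_\infty\leq CT^{\max(k-s,0)} .
\]
The second bound is the usual kernel estimate for $k\leq\lceil s\rceil$. It extends to all $k$, with the same constant, by Bernstein's inequality for functions with spectrum in $[-T,T]$. The inverse Fourier transform of $K^*(u/T)\psi_j(u)\Lambda_j(u)$ is $g_j+\sum_kc_{jk}\ii^kg_j^{(k)}$, and
\[
\sum_{k\geq0}|c_{jk}|\,\|g_j^{(k)}\|_\infty
\leq\sum_{k\leq s}C(h^2+b^s)+\sum_{k>s}C2^{-k}T^{-s}\leq C(h^2+b^s).
\]
By (\ref{multiplier}), the two inverse transforms differ by at most $CTb^{4J}\leq Cb^s$. The triangle inequality completes the proof. \eop

\subsection*{Proof of Lemma \ref{Risk}}

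We may again assume that $b$ is small. Let $\mu^*$ be the law in the statement, and let $\mu\in\cU(A,h)$ be within $\eta=b^{13J}$ of it. Let $S(u,v)$ be the numerator of (\ref{Ghat}), divided by $Z$ times the number of its terms. By ${\rm(A_3)}$, $\E S=\Gamma_{\mu^*,f}$, which is within $2\eta$ of $\Gamma_{\mu,f}$.

Put $\bar w(x)=\E w(x,X_1)$. Positive semidefiniteness gives $\bar w(x)^2\leq w(x,x)Z\leq Z$, so that $\E\bar w(X_1)^2\leq Z^{3/2}$. The variance formula for $U$-statistics yields
\begin{equation}\label{Uvar}
\E|S-\E S|^2\leq\frac C{Z^2}\Bigl(\frac{\E\bar w(X_1)^2}{n}+\frac{\E w(X_1,X_2)^2}{n^2}\Bigr)
\leq\frac{C}{\sqrt{n^2Z}} ,
\end{equation}
and this is at most $C\eta^7$. The grid $\mathcal G$ contains the origin and has at most $C\eta^{-4}$ points. By Chebyshev's inequality, $\max_{\mathcal G}|S-\E S|\leq\eta$ except with probability $C\eta$.

On this event, $\widehat\Gamma=S/S(0,0)$ is within $C\eta$ of $\Gamma_{\mu,f}$ on $\mathcal G$. By (\ref{fhat}), so is $\Gamma_{\widehat\mu,\widehat f_n}$. Both characteristic functions have Lipschitz constant at most $C$. They therefore differ by at most $C\eta\leq b^{12J}$ on $[-1/b,1/b]^2$, and Lemma \ref{Stab} applies. The complementary event contributes at most $C\eta\leq Cb^s$ to the risk. \eop

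\subsection*{Proof of Lemma \ref{Pilot}}

We fit on a coarse scale and match on a fine one, an idea used for the variance by Dobriban et al.\ (2026). Here the fit has to be uniformly accurate under every design, with constants free of $d$.

Partition $\B$ into $N\leq(3/\rho_1)^d$ cells, each within distance $\rho_1=C_1\delta$ of a center in $\B$. For $x$ in a cell $E$ with center $x_E$, write $\widetilde x=(1,(x-x_E)/\rho_1)\in\R^{d+1}$. As $\beta\leq2$, Taylor's formula gives $m(x)=\lambda_E(\widetilde x)+r_E(x)$ on $E$, where $\lambda_E$ is a linear form and
\begin{equation}\label{Taylor}
|r_E(x)|\leq L\rho_1^\beta,\qquad
|r_E(x)-r_E(x')|\leq L\rho_1^\beta\bigl(|x-x'|/\rho_1\bigr)^{\bar\beta}.
\end{equation}
Let $q_1=\lceil\delta^{-4}\rceil$, $q_2=\lceil56\ln n\rceil$ and $q=q_1q_2$. Since $\ln n\leq d^2$, we have $\delta\geq e^{-d}$ and $q\leq e^{10d}$. Form $q$ disjoint groups of size $k=\lfloor n'/q\rfloor$ from the first $n'$ observations. Let $K_{E,j}$ be the set of sums $\sum_ia_i\widetilde X_i$ with $\sum_i|a_i|\leq2$, taken over the observations of group $j$ that lie in $E$. Define
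\[
K_E=\bigcap_{j\leq q}K_{E,j},\qquad
\mathcal X_0=\bigcup_E\{x\in E:\widetilde x\in K_E\}.
\]

{\it The mass of $\mathcal X_0$.} In a finite family $(v_i)$ of vectors of $\R^{d+1}$, call $v_i$ isolated if it is not of the form $\sum_{j\neq i}a_jv_j$ with $\sum|a_j|\leq2$. By separation, there is then a linear form equal to $1$ at $v_i$ and of modulus at most $1/2$ at all other $v_j$. So the isolated vectors are $1/2$-separated in the norm whose unit ball is the symmetric convex hull of the family. A volume comparison shows that there are at most $5^{d+1}$ of them.

Apply this in each cell to one group together with a new covariate. By exchangeability and a union bound over the groups,
\[
\E\{1-G(\mathcal X_0)\}\leq\frac{qN5^{d+1}}{k+1}
\leq3e^{20d}5^{d+1}(3/C_1)^d\leq e^{-6d}\leq\delta^6 ,
\]
provided that $C_1$ is a large absolute constant. Hence $G(\mathcal X_0)\geq1/2$ except with probability $2\delta^6$. This choice of $C_1$ also gives $N5^{d+1}\leq n$.

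\medskip
{\it The fit.} Condition on the covariates. Choose a $1/2$-net $V_E$ of $K_E$, for the norm with unit ball $K_E$, with at most $5^{d+1}$ points. For $v\in V_E$, each group provides a representation $v=\sum a_i\widetilde X_i$. The statistic $\sum a_iY_i$ has mean within $2L\rho_1^\beta$ of $\lambda_E(v)$ and variance at most $4L$. These $q$ statistics are independent. Average them in $q_2$ batches of size $q_1$, and let $y_v$ be the median of the averages.

By Chebyshev's inequality, each average is within $2L\rho_1^\beta+4\sqrt L\,\delta^2\leq C\delta^\beta$ of $\lambda_E(v)$ with probability at least $3/4$. By Hoeffding's inequality, the same bound holds for $y_v$ except with probability $e^{-q_2/8}\leq n^{-7}$. It thus holds for all $E$ and $v$, except with probability $n^{-6}\leq\delta^6$.

Let $\widehat\lambda_E$ be a linear form minimizing $\max_{v\in V_E}|\widehat\lambda_E(v)-y_v|$, and set $\widehat m(x)=\widehat\lambda_E(\widetilde x)$ on $E$. Then $|\widehat\lambda_E-\lambda_E|\leq C\delta^\beta$ on $V_E$. The maximum modulus of a linear form on $K_E$ is at most twice its maximum modulus on $V_E$. With (\ref{Taylor}), this proves the first claim.

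\medskip
{\it The sets.} Cover $K_E$ by at most $(3/\tau)^{d+1}$ translates of $\tau K_E$, and make them disjoint. This partitions $E\cap\mathcal X_0$. Two points of the same part satisfy $\widetilde x-\widetilde x'\in2\tau K_E$, so $\widehat\lambda_E-\lambda_E$ varies by at most $C\delta^\beta\tau$ between them. As $K_E$ lies in the Euclidean ball of radius $2\sqrt2$, they also satisfy $|x-x'|\leq6\tau\rho_1$. The second claim now follows from (\ref{Taylor}). \eop

\subsection*{Proof of Lemma \ref{Hyp}}

For the first claim, let $t=N^{-1/d}$. A maximal $t$-separated subset of $\B$ has at least $t^{-d}=N$ points. Let $\chi$ be a smooth function with $\chi(0)=1$ which vanishes on $[1/16,\infty)$, and put
\[
m(x)=\sum_{j\leq N}\theta_j\,\chi\bigl(|x-x_j|^2/t^2\bigr).
\]
The terms have disjoint supports, so $\|m^{(k)}(x)\|\leq Cc_0t^{\beta-k}$ for $k\leq\ell+1$, with $C$ free of $d$. This gives ${\rm(A_2)}$ for small $c_0$.

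For the second claim, the functions $f_\pm$ are even probability densities, with variance $1+O(c_0)$. The $k$th derivative of $\gamma\varphi(y)\cos\omega y$ is bounded by $Cc_0\omega^{k-s}$ for $k\leq\lceil s\rceil$. So the H\"older bounds of $f_\pm$ exceed those of $\varphi$ by $O(c_0)$. The bound on $f_+(0)-f_-(0)$ follows from $e^{-\omega^2/2}\leq1/100$.

The third claim is a moment matching argument in the spirit of Lepski, Nemirovski and Spokoiny (1999). Let $q_\pm$ be the two mixtures with the denominators of $f_\pm$ omitted. Put $P_\pm(y)=\prod_i(1\pm\gamma\cos\omega y_i)\in[0,2^k]$. Since $\cos\omega(y_i-\theta)=(-1)^S\cos\omega y_i$,
\[
q_+(y)-q_-(y)=\{P_+(y)-P_-(y)\}\ \E\Bigl[(-1)^S\prod_{i=1}^k\varphi(y_i-\theta)\Bigr].
\]
Up to sign, the expectation is $2^{-M}$ times the $M$th finite difference, with step $a/M$, of $t\mapsto\prod_i\varphi(y_i-t)$. After a rotation of $\R^k$, the $M$th derivative in $t$ has $L^1$ norm $k^{M/2}\|\varphi^{(M)}\|_1\leq k^{M/2}\sqrt{M!}$. Using $M!\leq M^M$ and $(k/M)^M\leq e^k$, we get
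\[
\|q_+-q_-\|_1\leq2^k\Bigl(\frac a{2M}\Bigr)^M(kM)^{M/2}\leq2^ke^{k/2}a^M\leq4^ka^M .
\]
Finally, $\|q_+\|_1\geq1$. So the total variation distance between the normalized densities is at most $\|q_+-q_-\|_1$. \eop

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Akritas, M. G. and Van Keilegom, I. (2001). Non-parametric estimation of the residual distribution. {\it Scand. J. Statist.} {\bf 28}, 549--567.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. {\it Math. Ann.} {\bf 296}, 625--635.

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. {\it Comm. Pure Appl. Math.} {\bf 14}, 187--214.

Cheng, F. (2005). Asymptotic distributions of error density and distribution function estimators in nonparametric regression. {\it J. Statist. Plann. Inference} {\bf 128}, 327--349.

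Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. {\it Biometrika} {\bf 101}, 269--284.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Efromovich, S. (2005). Estimation of the density of regression errors. {\it Ann. Statist.} {\bf 33}, 2194--2227.

Evdokimov, K. and White, H. (2012). Some extensions of a lemma of Kotlarski. {\it Econometric Theory} {\bf 28}, 925--932.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. {\it Advances in Neural Information Processing Systems} {\bf 31}.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. {\it Pacific J. Math.} {\bf 20}, 69--76.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\it Probab. Theory Related Fields} {\bf 113}, 221--253.

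Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. {\it J. Multivariate Anal.} {\bf 65}, 139--165.

Meister, A. (2007). Deconvolving compactly supported densities. {\it Math. Methods Statist.} {\bf 16}, 63--76.

M\"uller, U. U., Schick, A. and Wefelmeyer, W. (2003). Estimating the error variance in nonparametric regression by a covariate-matched U-statistic. {\it Statistics} {\bf 37}, 179--188.

Neumann, M. H. (2007). Deconvolution from panel data with unknown error distribution. {\it J. Multivariate Anal.} {\bf 98}, 1955--1968.

Neumeyer, N. and Van Keilegom, I. (2010). Estimating the error distribution in nonparametric multiple regression with applications to model testing. {\it J. Multivariate Anal.} {\bf 101}, 1067--1078.

Samb, R. (2011). Nonparametric kernel estimation of the probability density function of regression errors using estimated residuals. arXiv:1108.1945.

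Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. {\it Ann. Statist.} {\bf 48}, 3589--3618.

\endgroup
\end{document}
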